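\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\title{Robust control of BSDEs coupled with value functions:\\ sharp solvability tests and unrestricted ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns robust control problems in which the payoff is given by a backward stochastic differential equation (BSDE) whose generator contains the value function. Yang, Zhang and Zhou proved existence and uniqueness of the value function for Lipschitz generators, under a switching condition, a weighted square integrability condition and a smallness condition. We remove the first and the last of these, weaken the second to a moment bound with a concave time modulus, and allow non-Lipschitz and superlinear dependence on the value function. Two integral tests are necessary and sufficient for every problem of this class to have a unique value function in the weighted space. Osgood's condition is not sufficient.

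We then treat Maenhout's homothetic penalty with all equivalent measures admitted as alternative models. We prove existence and uniqueness for positive utilities controlled by a smooth weight with bounded relative drift and volatility. For utilities of either sign we prove a verification theorem, including uniqueness, under Lyapunov growth conditions, and apply it to the Merton and Heston models with bounded strategies. An example with faster growth has a smooth solution of the Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation but no Borel value function.
\end{abstract}

\section{Introduction}

Merton's solution \cite{Merton} of the consumption and investment problem presumes that the investor knows the law of the asset prices. Anderson et al.\ \cite{AHS} let the decision maker guard against alternative models, which are penalized by their relative entropy. Maenhout \cite{Maenhout} multiplied this penalty by the value function, so that the optimal portfolio remains independent of wealth. Escobar et al.\ \cite{Escobar} carried his homothetic penalty over to stochastic volatility, with a separate level of ambiguity for each source of risk. In these models the value function is defined in terms of itself, and both its existence and its uniqueness need a proof.

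Related formulations have been studied rigorously. Skiadas \cite{Skiadas} identified robust criteria with recursive utilities. Chen et al.\ \cite{CPW} proved such an equivalence for a dividend problem with positive utility. They scale the penalty by the continuation utility of the given strategy, impose integrability conditions on the alternative models, and deduce that their value function satisfies Maenhout's fixed point relation. Pu and Zhang \cite{PuZhang} gave a verification theorem for robust Epstein--Zin utility, which requires a martingale property for every admissible pair of controls.

BSDEs coupled with the value function were introduced by Hao and Li \cite{HaoLi} under Lipschitz conditions. The work closest to ours is that of Yang, Zhang and Zhou \cite{YZZ}. They consider a controlled state $X$ with exit time $\tau$, the payoff
\[
 Y_s=\Psi(\tau,X_\tau)+\int_s^\tau f\big(r,X_r,Y_r,Z_r,W(r,X_r),\bu_r,\bv_r\big)\,dr-\int_s^\tau Z_r\cdot dB_r,
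\]
and the value function $W(t,x)=\sup_{\bu}\inf_{\bv}Y_t$. Their Theorem~1 gives a unique $W$ with $|W|\le Cb_1$, where $b_1$ is a weight. It requires $f$ to be Lipschitz in $(y,z)$, and Lipschitz in $w$ with a control dependent coefficient $b_2$. It also requires a switching condition on the controls, a bound on the $L^2(dr\otimes d\PP)$ norm of $b_1b_2$, and smallness of this norm on short intervals. In their applications these assumptions lead to a priori bounds on the ambiguity process. We know of no later improvement of that theorem.

We improve it in two directions. First, we find the exact range of its conclusion under a uniform bound on the coupling. Suppose that $\int_t^sb_1b_2\,dr$ is at most of order $k(s-t)\,b_1(t,x)$ in some $L^q$, $q>1$, with $k$ concave. Suppose that, relative to the weight, $f$ has a concave modulus of continuity $\rho$ and growth $\Phi$ in $w$. Under standard conditions in $(y,z)$ and a moment bound on the remaining data, Theorem~\ref{th:main} gives a unique value function if
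\[
 \int_0^1k^{-1}\Big(\frac{cs}{\rho(s)}\Big)\frac{ds}{s}=\infty
 \quad\text{and}\quad
 \int_1^\infty k^{-1}\Big(\frac{cs}{\Phi(s)}\Big)\frac{ds}{s}=\infty
 \qquad\text{for every }c>0.
\]
No switching or smallness condition is needed, and measurability is handled by a convention explained in Section~2.2. Theorem~\ref{th:sharp} shows that the conclusion fails for some problem whenever one of the tests fails. The setting of \cite[Theorem 1]{YZZ} corresponds to $k(s)=\sqrt s$, $\rho(s)=s$ and $\Phi(s)=1+s$.

Second, for the homothetic penalty we remove every bound on the ambiguity and admit all equivalent measures. For positive utilities controlled by a smooth weight with bounded relative drift and volatility, Theorem~\ref{th:positive} gives existence and uniqueness among functions comparable to the weight. It does not use the HJBI equation. Theorem~\ref{th:ver} starts from a classical solution of that equation satisfying Lyapunov growth conditions, and covers both signs. For negative utilities, that is, for risk aversion above one, it gives uniqueness among all Borel functions, provided the strategies are stable under conditioning. It applies to the Heston model with bounded strategies whenever the Riccati equation has a solution on the whole horizon. Theorem~\ref{th:none} shows that the growth exponent in the negative case cannot be raised.

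There are three main difficulties. First, in the general problem the frozen value map need not be a contraction, and no dynamic programming principle is available. We compare the map with step functions of time. The resulting tests have the type known for nonlinear Volterra equations from Gripenberg \cite{Gripenberg}, Bushell and Okrasi\'nski \cite{BO} and Mydlarczyk \cite{Myd}. For $k(s)=\sqrt s$ the first test has the form of Mao's condition for BSDEs \cite{Mao}. Second, with unrestricted ambiguity the coefficient $b_2$ satisfies no uniform bound. For positive utilities we use order arguments instead, in the spirit of Krasnosel'skii \cite{Kras}. Third, for negative utilities the map reverses order. There we combine a dual description of the worst case with an exponential weight on short time intervals, an idea adapted from \cite[Theorem A1]{YZZ}.

Section~2 describes the problems and the assumptions. Section~3 contains the existence, uniqueness and verification theorems, and Section~4 gives three applications. Appendix~A proves the duality lemma, and Appendix~B proves Theorem~\ref{th:none}.

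\section{Preliminaries}

\subsection{The state equation}

Let $T>0$, and let $B$ be the coordinate process on $\Omega=C([0,T];\R^m)$ under Wiener measure $\PP$. Denote by $\{\cF^t_s\}_{t\le s\le T}$ the augmented filtration of the increments of $B$ after time $t$. For $x$ in an open set $\cX\subset\R^d$, the state $X=X^{t,x;\bu,\bv}$ solves
\begin{equation}\label{state}
 X_s=x+\int_t^s\alpha(r,X_r,\bu_r,\bv_r)\,dr+\int_t^s\beta(r,X_r,\bu_r,\bv_r)\,dB_r .
\end{equation}
The coefficients are Borel. The controls $\bu,\bv$ are $\{\cF^t_s\}$-progressive, with values in subsets $\cU,\cV$ of Euclidean spaces. We put $\tau=T\wedge\inf\{s\ge t:X_s\notin\cX\}$.

\subsection{Notations}

We fix a positive Borel weight $b_1$ on $Q=[0,T]\times\cX$ and write

\smallskip
$\bullet$ $\cB$ for the Banach space of all $J:Q\to\R$ with $\|J\|=\sup_Q|J|/b_1<\infty$;

$\bullet$ $\cB_+$ for the set of $J\in\cB$ with $\inf_QJ/b_1>0$;

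$\bullet$ $\|\cdot\|_q$ for the norm of $L^q(\PP)$, and $C$ for a constant that may change from line to line.
\smallskip

\noindent Functions under a time integral are evaluated along the state and the controls.

A sup-inf of Borel functions need not be Borel, so we do not require the elements of $\cB$ to be measurable. For $J\in\cB$, the symbol $J(\cdot,X)$ denotes the essential infimum, with respect to $dr\otimes d\PP$, of the progressive processes that dominate the composition almost everywhere on $[t,\tau)$. For Borel $J$ this is the composition itself. The essential infimum is a countable infimum, so it is again a majorant. Consequently an inequality $J_1\le\varphi_1J_2+\varphi_2$, with Borel $\varphi_1\ge0$ and $\varphi_2$, passes to the corresponding processes. We use no other property of this convention.

\subsection{The payoff function}

Let $f$ and $\Psi$ be Borel functions. For $J\in\cB$ consider the BSDE
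\begin{equation}\label{bsde}
 Y^J_s=\Psi(\tau,X_\tau)+\int_s^\tau f\big(r,X_r,Y^J_r,Z^J_r,J(r,X_r),\bu_r,\bv_r\big)\,dr-\int_s^\tau Z^J_r\cdot dB_r,
\end{equation}
and define the frozen value map
\begin{equation}\label{map}
 \cT J(t,x)=\sup_{\bu\in\cU(t,x)}\inf_{\bv\in\cV(t,x)}Y^J_t .
\end{equation}
A \emph{value function} is a real valued function $W$ with $\cT W=W$ on $Q$.

Let $b_2,b_3\ge0$ be Borel functions of $(t,x,u,v)$. Let $\rho:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\rho(s)=0$ exactly when $s=0$. Let $\Phi:[0,\infty)\to[1,\infty)$ be nondecreasing and locally Lipschitz. The following assumptions are required for all $(t,x,u,v)$, which we omit from the notation.

\medskip
\textbf{Assumption B1.} The function $f$ is continuous in $y$, and for some constant $K_1$,
\[
 (y-y')\big(f(y,z,w)-f(y',z,w)\big)\le K_1|y-y'|^2,\qquad |f(y,z,w)-f(y,z',w)|\le K_1|z-z'|.
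\]

\textbf{Assumption B2.} For each $R>0$ there is $L_R>0$ such that, for $|w|,|w'|\le Rb_1$,
\[
 |f(y,z,w)-f(y,z,w')|\le L_R\,b_1b_2\,\rho\big(|w-w'|/b_1\big).
\]

\textbf{Assumption B3.} $|f(0,0,w)|\le b_1b_2\,\Phi(|w|/b_1)+b_3$ for all $w\in\R$.

\subsection{The admissible sets}

The sets $\cU(t,x)$ and $\cV(t,x)$ are any nonempty sets of controls for which \eqref{state} has a unique strong solution up to $\tau$. Let $k$ be a concave increasing bijection of $[0,\infty)$.

\medskip
\textbf{Assumption A($k$).} There are $q>1$ and $K_2>0$ such that, for all $(t,x)\in Q$, all admissible $\bu,\bv$ and all $s\in[t,T]$,
\begin{equation}\label{Ak}
 \Big\|\int_t^{s\wedge\tau}b_1b_2\,dr\Big\|_q\le K_2\,k(s-t)\,b_1(t,x),\qquad
 \Big\||\Psi(\tau,X_\tau)|+\int_t^\tau b_3\,dr\Big\|_q\le K_2\,b_1(t,x).
\end{equation}
Moreover, $\E\int_t^\tau\sup_{|y|\le R}|f(y,0,0)-f(0,0,0)|\,dr<\infty$ for every $R$.

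\begin{remark}\label{rem:source}
The last requirement is automatic when $f$ is Lipschitz in $y$. Assumption A2(1) of \cite{YZZ} with $q=2$ implies \eqref{Ak} with $k(s)=\sqrt s$, by the Cauchy--Schwarz inequality. Their switching condition A1 and smallness condition A3(1) have no counterpart here. Also, \eqref{Ak} does not require $b_1b_2$ to be square integrable in time.
\end{remark}

\subsection{The homothetic problem}

In this problem the ambiguity acts by a change of measure, as in \cite{Maenhout,Escobar}. The coefficients of \eqref{state} do not depend on $v$. For each $\bu\in\cU(t,x)$ the strong solution is pathwise unique and stays in $\cX$ until time $T$. Here $\cX$ may be any Borel set, and $C^{1,2}$ means $C^{1,2}$ on the product of $[0,T]$ with an open neighbourhood of $\cX$.

The set $\cV(t,x)$ consists of \emph{all} $\R^m$-valued progressive $\bv$ with $\int_t^T|\bv|^2dr<\infty$ a.s.\ for which the stochastic exponential $D^{\bv}$ of $\int_t^\cdot\bv\cdot dB$ is a martingale. Thus $d\PP^{\bv}=D^{\bv}_T\,d\PP$ runs through all probability measures equivalent to $\PP$ on $\cF^t_T$, and $B^{\bv}=B-\int_t^\cdot\bv\,dr$ is a $\PP^{\bv}$-Brownian motion. Given $\eta_1,\dots,\eta_m>0$, put
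\[
 \ell(v)=\sum_{i=1}^m\frac{v_i^2}{2\eta_i},\qquad
 H(z)=\sum_{i=1}^m\frac{\eta_iz_i^2}{2}=-\min_{v}\{v\cdot z+\ell(v)\}.
\]
For $J$ Borel or in $\cB$, the payoff is
\begin{equation}\label{hom}
 \cJ^J(\bu,\bv)=\E^{\bv}\Big[\Psi(X_T)+\int_t^Th(r,X_r,\bu_r)\,dr\Big]+\E^{\bv}\int_t^T\ell(\bv_r)\,|J(r,X_r)|\,dr .
\end{equation}
It is defined to be $+\infty$ when the last term, the expected penalty, is infinite. The functions $\Psi,h$ are Borel. We consider the \emph{positive case} $\Psi>0$, $h\ge0$, and the \emph{negative case} $\Psi<0$, $h\le0$. The map $\cT$ and value functions are defined by \eqref{map}, with $\cJ^J$ in place of $Y^J_t$. The corresponding generator is $f=h+v\cdot z+\ell(v)|w|$, whose Lipschitz coefficients in $z$ and $w$ are unbounded.

For $\varphi\in C^{1,2}$ we write
\[
 \cL^u\varphi=\partial_t\varphi+\alpha\cdot D_x\varphi+\tfrac12{\rm tr}(\beta\beta^{\rm T}D_x^2\varphi),\qquad \nabla^u\varphi=\beta^{\rm T}D_x\varphi .
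\]
Under $\PP^{\bv}$ the process $\varphi(\cdot,X)$ has drift $\cL^{\bu}\varphi+\bv\cdot\nabla^{\bu}\varphi$.

For a process $\xi$, let $\xi^{s,\omega}$ be the process on $[s,T]$ obtained by fixing the Brownian path up to time $s$ at $\omega$ and leaving the later increments random. We call the admissible sets \emph{stable under conditioning} if, for all $\bu\in\cU(t,x)$ and $s\in[t,T]$, we have $\bu^{s,\omega}\in\cU(s,X_s(\omega))$ for almost every $\omega$. The sets of all bounded controls have this property. It is needed only in the negative case.

\section{The main results}

\subsection{Existence and uniqueness of the value function}

\begin{theorem}\label{th:main}
Let Assumptions B1--B3 and A($k$) hold. Suppose that for every $c>0$,
\begin{align}
 \int_0^1k^{-1}\Big(\frac{cs}{\rho(s)}\Big)\frac{ds}{s}&=\infty,\label{test0}\\
 \int_1^\infty k^{-1}\Big(\frac{cs}{\Phi(s)}\Big)\frac{ds}{s}&=\infty.\label{test1}
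\end{align}
Then problem \eqref{bsde}--\eqref{map} has a unique value function $W$ in $\cB$. Moreover, $\|\cT^nJ-W\|\to0$ for every $J\in\cB$.
\end{theorem}

\begin{remark}
If $\cT$ preserves Borel functions, as is taken for granted in \cite{YZZ}, then $W=\lim\cT^n0$ is Borel. For $\rho(s)=s$ and $\Phi(s)=1+s$ the tests hold for every $k$. By Remark~\ref{rem:source}, we therefore recover \cite[Theorem 1]{YZZ} without A1 and A3(1). For $k(s)=s^{1/p}$, $p\ge1$, the tests read
\[
 \int_0^1\frac{s^{p-1}}{\rho(s)^p}\,ds=\int_1^\infty\frac{s^{p-1}}{\Phi(s)^p}\,ds=\infty .
\]
They allow the behaviour $s|\log s|^a$, at zero or at infinity, exactly when $a\le1/p$.
\end{remark}

\begin{proof}
\textbf{Step 1.} We first estimate $\cT$, using Theorem~4.2 and Proposition~3.2 of Briand et al.\ \cite{BDHPS}. Let a progressive generator $g(r,y,z)$ satisfy B1, and let $\xi$ be a terminal value with $|\xi|+\int_t^T|g(r,0,0)|dr\in L^q$. If $\sup_{|y|\le R}|g(\cdot,y,0)-g(\cdot,0,0)|$ is $dr\otimes d\PP$-integrable for all $R$, the BSDE has a unique solution with $\sup|Y|+(\int_t^T|Z|^2dr)^{1/2}\in L^q$. With or without this last assumption, every solution in that class satisfies
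\[
 |Y_t|\le C_0\Big\||\xi|+\int_t^T|g(r,0,0)|\,dr\Big\|_q,\qquad C_0=C_0(q,K_1,T).
\]

By B1--B3 and A($k$), this applies to \eqref{bsde}, with the generator set to zero after $\tau$. The estimate also applies to the difference of two solutions, whose generator is
\[
 f(Y^{J_2}+y,Z^{J_2}+z,J_1)-f(Y^{J_2},Z^{J_2},J_2).
\]
Let $\phi\ge0$ be a bounded Borel function of time. Since a sup-inf changes by at most the supremum of the changes of its entries, we obtain
\begin{align}
 |\cT J|(t,x)&\le C_0K_2b_1(t,x)+C_0\sup_{\bu,\bv}\Big\|\int_t^\tau b_1b_2\,\Phi(\phi)\,dr\Big\|_q
 &&\text{if }|J|\le\phi b_1,\label{est1}\\
 |\cT J_1-\cT J_2|(t,x)&\le C_0L_R\sup_{\bu,\bv}\Big\|\int_t^\tau b_1b_2\,\rho(\phi)\,dr\Big\|_q
 &&\text{if }|J_1-J_2|\le\phi b_1,\label{est2}
\end{align}
where $\|J_1\|,\|J_2\|\le R$. Taking $\phi$ constant shows that $\cT$ maps $\cB$ continuously into itself.

\textbf{Step 2.} We construct comparison functions. Let $F$ be positive and nondecreasing on $(0,\infty)$. For $c>0$ and $j\in\mathbb Z$ put
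\begin{equation}\label{ej}
 e_j=e_j(c)=k^{-1}\big(c\,2^j/F(2^j)\big).
\end{equation}
For $2^j\le s\le2^{j+1}$ we have
\begin{equation}\label{series}
 e_{j+1}(c/2)\le k^{-1}\big(cs/F(s)\big)\le e_j(2c).
\end{equation}
So the hypotheses say that, for every $c$, $\sum_{j\le0}e_j=\infty$ when $F=\rho$, and $\sum_{j\ge0}e_j=\infty$ when $F=\Phi$.

Suppose that $e_i+\dots+e_n>T$. Going backward from $T$, cover $[0,T]$ by consecutive intervals $I_i,\dots,I_n$, open on the left and closed on the right, of lengths $e_i,\dots,e_n$. Let $\phi=2^j$ on $I_j$. On $[t,T]$ the function $F(\phi)$ is a combination of indicators $1_{[t,s]}$ with nonnegative coefficients. By concavity, $k(\cdot-t)$ increases by at most $k(e_j)$ over $I_j\cap[t,T]$. Minkowski's inequality and \eqref{Ak} therefore give
\begin{equation}\label{stair}
\begin{split}
 \Big\|\int_t^\tau b_1b_2F(\phi)\,dr\Big\|_q
 &\le K_2b_1(t,x)\int_t^TF(\phi(r))\,d_rk(r-t)\\
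 &\le K_2b_1(t,x)\sum_{j:\,2^j\le\phi(t)}F(2^j)k(e_j)= 2cK_2\,\phi(t)\,b_1(t,x).
\end{split}
\end{equation}

\textbf{Step 3.} We find an invariant set. Take $F=\Phi$, $c=1/(4C_0K_2)$ and any $i$ with $2^i\ge2C_0K_2$. By \eqref{test1}, Step~2 provides a bounded $\phi\ge2^i$. By \eqref{est1} and \eqref{stair}, $\cT$ maps the closed set $\cD=\{J:|J|\le\phi b_1\}$ into itself. Any given bounded subset of $\cB$ lies in $\cD$ when $i$ is large. Put $R=\max\phi$.

\textbf{Step 4.} We show that the diameter of $\cT^l\cD$ tends to zero as $l\to\infty$. Take $F=\rho$, $c=1/(4C_0K_2L_R)$ and any integer $n\le0$. By \eqref{test0}, Step~2 provides a step function $\psi$ satisfying \eqref{stair}, with $0<\min\psi\le\psi\le2^n$. Concavity gives $\rho(\lambda\psi)\le\lambda\rho(\psi)$ for $\lambda\ge1$. Hence, by \eqref{est2}, for $J_1,J_2\in\cD$ and $\lambda\ge1$,
\[
 |J_1-J_2|\le\lambda\psi b_1\quad\Longrightarrow\quad|\cT J_1-\cT J_2|\le\tfrac12\lambda\psi b_1 .
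\]
If $2^l\min\psi\ge2R$, then $l$ applications of this implication show that $\cT^l\cD$ has diameter at most $2^n$. As $n$ is arbitrary, the diameters tend to zero.

The sets $\cT^l\cD$ decrease, so $(\cT^lJ)_l$ is a Cauchy sequence for each $J\in\cD$. Its limit is a fixed point by continuity, and $\cD$ contains no other fixed point. Since $\cD$ can be chosen to contain any two elements of $\cB$, the theorem follows.
\end{proof}

\subsection{Necessity of the integral tests}

\begin{theorem}\label{th:sharp}
Let $T>0$, and let $k,\rho,\Phi$ be as in Section~2.
\begin{enumerate}
\item If \eqref{test0} fails for some $c$, there is a problem satisfying B1--B3 and A($k$) with a continuum of Borel value functions in $\cB$.
\item If \eqref{test1} fails for some $c$, there is a problem satisfying B1--B3 and A($k$) with no value function in $\cB$.
\end{enumerate}
When $k(s)=\sqrt s$, both problems can be chosen to satisfy also Assumptions A1, A2(1) and A3(1) of \cite{YZZ} with $q=2$.
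\end{theorem}

\begin{remark}
A modulus equal to $s\log(1/s)$ near zero satisfies Osgood's condition $\int_0^1ds/\rho(s)=\infty$. It fails \eqref{test0} for $k(s)=\sqrt s$. Thus Osgood's condition cannot replace the Lipschitz condition in $w$ in \cite[Theorem 1]{YZZ}.
\end{remark}

\begin{proof}
Take $F=\min(\rho,1)$ in the first case and $F=\Phi$ in the second. By \eqref{series}, there is $c>0$ for which the numbers \eqref{ej} satisfy $\sum_{j\le0}e_j<\infty$ in the first case and $\sum_{j\ge0}e_j<\infty$ in the second. Put $L=4/c$. With a constant $a\ge0$, consider
\[
 \cX=\cU=(0,\infty),\qquad dX_r=-\bu_rX_r\,dr,\qquad\Psi=ax,\qquad b_1=x,
\]
\[
 b_2=Lu\,k(1/u),\qquad b_3=0,\qquad f=b_1b_2F(|w|/x).
\]
There is no ambiguity, and all $\bu$ with $\int_t^T\bu\,dr<\infty$ a.s.\ are admissible.

Assumptions B1 and B3 are clear. In the first case B2 follows from the subadditivity of $F$. In the second it follows because $\Phi$ is locally Lipschitz and $\rho(s)\ge s\rho(2R)/(2R)$ on $[0,2R]$. To check \eqref{Ak}, fix $s>t$ and let $e\mapsto k_0+k_1e$ be a tangent line of $k$ at $s-t$. Then $k_0,k_1\ge0$, and pathwise
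\begin{equation}\label{tangent}
 \int_t^sb_1b_2\,dr\le L\int_t^sX_r(k_0\bu_r+k_1)\,dr\le Lx\big(k_0+k_1(s-t)\big)=Lx\,k(s-t).
\end{equation}

Both conclusions rest on one observation. Suppose that $t+e_j\le T$ and that $J(r,x)\ge2^jx$ for all $r\in[t,t+e_j]$ and $x>0$. Then the constant control $1/e_j$ gives
\begin{equation}\label{double}
 \cT J(t,x)\ge L(1-e^{-1})\,k(e_j)F(2^j)\,x=4(1-e^{-1})2^jx\ge2^{j+1}x .
\end{equation}

\emph{First case.} Take $a=0$. Fix $T'\in(0,T]$, put $t_j=T'-\sum_{l\le j}e_l$, and choose $n$ with $t_n\ge0$. Let $J_0(t,x)=2^jx$ for $t\in[t_j,t_{j-1})$ and $j\le n$, and let $J_0=0$ at all other times. Applying \eqref{double} with $j-1$ in place of $j$ gives $\cT J_0\ge J_0$. The map $\cT$ preserves order on nonnegative functions, and $\cT J\le Lk(T)x$ by \eqref{tangent}. Hence $\cT^lJ_0$ increases to some $W_{T'}\in\cB$.

The payoff is the expectation of a pathwise payoff, so deterministic controls suffice. For $l\ge1$, therefore, $\cT^lJ_0/x$ is a supremum of continuous functions of $t$ alone, and is Borel. Monotone convergence and an exchange of suprema give $\cT W_{T'}=W_{T'}$. This function is positive for $t\in[t_n,T')$ and zero for $t\ge T'$. Different values of $T'$ thus give different value functions.

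\emph{Second case.} Take $a=2^i$, where $\sum_{j\ge i}e_j\le T$. Suppose that $W\in\cB$ is a value function. Small constant controls give $W\ge2^ix$. By \eqref{double} and induction, $W(t,x)\ge2^{j+1}x$ for $t\le T-(e_i+\dots+e_j)$. Hence $W(0,x)=\infty$, a contradiction.

Finally, let $k(s)=\sqrt s$. The admissible controls are stable under restriction and pasting, and
\[
 \int_t^T(b_1b_2)^2dr=L^2\int_t^T\bu_rX_r^2\,dr\le L^2x^2/2 .
\]
Convergence of the series does not depend on $c$, so $L$ may be taken as small as we wish. Together with $X\le x$, this gives the last assertion.
\end{proof}

\subsection{Existence and uniqueness with unrestricted ambiguity}

From now on we consider the homothetic problem of Section~2.5.

\begin{theorem}\label{th:positive}
In the positive case, suppose that $b_1\in C^{1,2}$ and that, for some $K\ge1$ and all $u\in\cU$,
\[
 |\cL^ub_1|+|\nabla^ub_1|\le Kb_1,\qquad h\le Kb_1,\qquad K^{-1}b_1(T,\cdot)\le\Psi\le Kb_1(T,\cdot).
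\]
Then there is a unique value function $W$ in $\cB_+$. For every $J\in\cB_+$, the iterates $\cT^nJ$ converge to $W$ in $\cB$ at a geometric rate.
\end{theorem}

The next lemma turns a finite penalty into integrability. The passage to a square root also appears in the proof of \cite[Theorem A1]{YZZ}.

\begin{lemma}\label{lem:sup}
Let $\nu\in[t,T]$ be a stopping time. Let $N>0$ satisfy $dN=N(a\,dr+\zeta\cdot dB^{\bv})$ on $[t,\nu]$, with $a\le K(1+|\bv|)$ and $|\zeta|\le K$. Then, for a constant $C=C(K,T)$,
\[
 \E^{\bv}\sup_{[t,\nu]}N\le C\Big(N_t+\E^{\bv}\int_t^\nu|\bv|^2N\,dr\Big).
\]
\end{lemma}

\begin{proof}
By It\^o's formula, on $[t,\nu]$,
\[
 \sqrt{N_s}\le\sqrt{N_t}+\frac K2\int_t^s(1+|\bv|)\sqrt N\,dr+\frac12\int_t^s\sqrt N\,\zeta\cdot dB^{\bv}.
\]
Stop when $N$ reaches $n$, square, and apply the inequalities of Cauchy--Schwarz, Doob and Gronwall. Then let $n\to\infty$.
\end{proof}

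\begin{proof}[Proof of Theorem~\ref{th:positive}]
\textbf{Step 1.} We find an invariant set. Write $N=b_1(\cdot,X)$. Let $\lambda=K+\max_{|z|\le K}H(z)$, $0<c\le1/K$ and $\underline J=ce^{-\lambda(T-t)}b_1$. Under every $\PP^{\bv}$, the process $\underline J(\cdot,X)+\int_t^\cdot\ell(\bv)\underline J\,dr$ has nonnegative drift. If $J\ge\underline J$ and $\cJ^J(\bu,\bv)<\infty$, then $\E^{\bv}\sup N<\infty$ by Lemma~\ref{lem:sup}, and this process is a submartingale. It follows that
\begin{equation}\label{tail}
 \E^{\bv}\Big[\Psi(X_T)+\int_s^T\ell(\bv)J\,dr\Big]\ge\E^{\bv}\underline J(s,X_s),\qquad t\le s\le T.
\end{equation}
In particular $\cT J\ge\underline J$. On the other hand, $\cJ^J(\bu,0)\le Mb_1(t,x)$ for every $J$, where $M=K(1+T)e^{KT}$. So $\cD=\{J:\underline J\le J\le Mb_1\}$ is invariant. Given $J\in\cB_+$, we have $\cT J\in\cD$ when $c$ is small.

\textbf{Step 2.} We show that a fixed fraction of the payoff comes after a fixed delay or at the terminal time. Let $J_2\in\cD$ and fix $\bu$. In $\inf_{\bv}\cJ^{J_2}(\bu,\bv)$ we may restrict to those $\bv$ with $\cJ^{J_2}(\bu,\bv)\le MN_t$. For them, $J_2\ge\underline J$ and Lemma~\ref{lem:sup} give
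\[
 \E^{\bv}\sup N+\E^{\bv}\int_t^T|\bv|^2N\,dr\le CN_t,
\]
with $C$ independent of $t,x,\bu,\bv,J_2$. The local martingale part of $N$ is then a martingale. By the Cauchy--Schwarz inequality,
\[
 \E^{\bv}N_s\ge N_t-K\,\E^{\bv}\int_t^s(1+|\bv|)N\,dr\ge(1-C\sqrt{s-t})N_t .
\]
Choose $\epsilon>0$ with $C\sqrt\epsilon\le1/2$, and let $s=(t+\epsilon)\wedge T$. Let $\Gamma$ be the left side of \eqref{tail} for $J=J_2$. Then $\Gamma\ge c_0\cJ^{J_2}(\bu,\bv)$, where $c_0=ce^{-\lambda T}/(2M)$.

\textbf{Step 3.} Let $J_1\in\cD$ satisfy $J_1\le(1+\delta e^{-t})J_2$ on $Q$, with $\delta\ge0$. For the controls of Step~2,
\[
 \cJ^{J_1}-\cJ^{J_2}\le\delta\,\E^{\bv}\int_t^Te^{-r}\ell(\bv)J_2\,dr
 \le\delta e^{-t}\big(\cJ^{J_2}-(1-e^{-\epsilon})\Gamma\big)\le\vartheta\delta e^{-t}\cJ^{J_2},
\]
where $\vartheta=1-c_0(1-e^{-\epsilon})<1$. Hence $\cT J_1\le(1+\vartheta\delta e^{-t})\cT J_2$. On $\cD$ one can always take $\delta=C\|J_1-J_2\|$. Iterating, and exchanging $J_1$ and $J_2$, we get $\|\cT^nJ_1-\cT^nJ_2\|\le C\vartheta^n\|J_1-J_2\|$. The contraction principle on the closed set $\cD$, with $c$ arbitrarily small, completes the proof.
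\end{proof}

\begin{remark}
About the dynamics we used only that $\bv=0$ is admissible and that, under the measure defining the payoff, the drift and volatility of $N$ are bounded by $K(1+|\bv|)N$ and $KN$. The proof thus also applies when the ambiguity enters the drift of the state, as in Example~1 of \cite{YZZ}. For risk aversion below one, it removes the bound imposed there on the ambiguity process.
\end{remark}

\subsection{Verification theorem}

Let $w\in C^{1,2}$ have everywhere the strict sign of $\Psi$, and let $w(T,\cdot)=\Psi$. Define on $Q$
\[
 \zeta^u=\frac{\nabla^uw}{|w|},\qquad
 \cH(u,v)=\frac{\cL^uw+h(\cdot,\cdot,u)}{|w|}+v\cdot\zeta^u+\ell(v).
\]
We write the HJBI equation in saddle point form: for some Borel functions $U^*:Q\to\cU$ and $V^*:Q\to\R^m$,
\begin{equation}\label{hjbi}
 \cH(u,V^*)\le0\le\cH(U^*,v)\quad\text{on }Q,\qquad u\in\cU,\ v\in\R^m .
\end{equation}

\begin{theorem}\label{th:ver}
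Let $w$ satisfy \eqref{hjbi}. Suppose that for each $(t,x)\in Q$ there is $\bu^*\in\cU(t,x)$ with $\bu^*=U^*(\cdot,X^{t,x;\bu^*})$. Suppose that there are $\Lambda\in C^{1,2}$ with $\Lambda\ge1$ and a constant $K$ such that, for all $u\in\cU$,
\begin{equation}\label{lyap}
 \cL^u\Lambda\le K\Lambda,\qquad|\nabla^u\Lambda|^2\le K\Lambda,\qquad|V^*|^2\le K\Lambda .
\end{equation}
\begin{enumerate}
\item In the positive case, assume that $|\zeta^u|^2\le K(\Lambda-\cH(u,V^*))$ for all $u\in\cU$. Then $w$ is a value function. It is the only Borel value function $W$ for which $W/w$ lies between two positive constants.
\item In the negative case, assume that the admissible sets are stable under conditioning. Assume also that for each $(t,x)$ and $\bu\in\cU(t,x)$ there is a constant $C_{\bu}$ such that, along the state,
\begin{equation}\label{tame}
 |\zeta^{\bu}|^2+|\cL^{\bu}w|/|w|\le C_{\bu}\Lambda .
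\end{equation}
Then $w$ is a value function, and there is no other Borel value function.
\end{enumerate}
In both cases $\bu^*$ is optimal: $\inf_{\bv}\cJ^w(\bu^*,\bv)=w(t,x)$.
\end{theorem}

\begin{remark}
The constant in \eqref{tame} need not be uniform in $\bu$, and the second conclusion imposes no growth condition on competing value functions. Unlike \cite[Theorem 2]{YZZ}, this theorem concerns only the homothetic generator. We do not prove existence in the negative case without a classical solution.
\end{remark}

\begin{proof}
By \eqref{hjbi}, $V^*$ minimizes $\cH(U^*,\cdot)$ and the minimum is zero. Hence
\begin{equation}\label{star}
 V_i^*=-\eta_i\zeta_i^{U^*},\qquad|\zeta^{U^*}|^2\le C\Lambda,\qquad\cL^{U^*}w+h(\cdot,\cdot,U^*)=H(\zeta^{U^*})|w| .
\end{equation}

\textbf{Step 1.} For any admissible $\bu$, we show that $\bv^*=V^*(\cdot,X)$ is admissible. Let $\nu_n$ be the first time at which $\Lambda(\cdot,X)\ge n$, capped at $T$. Since $\bv^*$ is bounded before $\nu_n$, the variable $D^{\bv^*}_{\nu_n}$ is a probability density. Under this probability $\Lambda(\cdot,X)$ has drift at most $2K\Lambda$ until $\nu_n$, by \eqref{lyap}. Therefore
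\[
 1-\E D^{\bv^*}_T\le\E\big[D^{\bv^*}_{\nu_n};\,\nu_n<T\big]\le e^{2KT}\Lambda(t,x)/n\longrightarrow0 .
\]

\textbf{Step 2.} Consider the positive case. Fix $c\in(0,1]$, and put $\Sigma_\epsilon=\epsilon e^{\lambda(T-t)}\Lambda$. We claim that the following holds for some $\lambda>0$ and every $\epsilon>0$. If $\Theta=J/w$ is Borel and satisfies
\begin{equation}\label{hyp}
 c\le\Theta\le1/c,\qquad|\Theta-1|\le(1+\epsilon)\Sigma_\epsilon,
\end{equation}
then, for all $(t,x)$ and all admissible $\bu,\bv$,
\begin{equation}\label{claim}
 \cJ^J(\bu,\bv^*)\le\big((1+\Sigma_\epsilon)w\big)(t,x),\qquad
 \cJ^J(\bu^*,\bv)\ge\big((1-\Sigma_\epsilon)w\big)(t,x).
\end{equation}

Write $\Sigma=\Sigma_\epsilon$. In this step $C$ depends only on $c$, $K$ and the $\eta_i$. On the set $\{\Sigma\le1/c\}$ we have
\begin{equation}\label{sig}
 \epsilon\Lambda\le1/c,\qquad\cL^u\Sigma\le(K-\lambda)\Sigma,\qquad|\nabla^u\Sigma|\le\Sigma\sqrt{K/\Lambda}.
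\end{equation}
Let $R=1\pm\Sigma$ and $N^\pm=(Rw)(\cdot,X)+\int_t^\cdot(h+\ell(\bv)J)\,dr$. By It\^o's formula, the drift of $N^\pm$ under $\PP^{\bv}$, divided by $w$, is
\begin{equation}\label{drift}
 R\,\cH(\bu,\bv)+(1-R)\frac hw+(\Theta-R)\ell(\bv)\pm\big(\cL^{\bu}\Sigma+(\zeta^{\bu}+\bv)\cdot\nabla^{\bu}\Sigma\big).
\end{equation}

\emph{The upper bound.} Take the plus sign and $\bv=\bv^*$. Let $\nu$ be the first time at which $\Sigma\ge1/c$, capped at $T$, and put $g=-\cH(\bu,V^*)\ge0$. Before $\nu$, the assumptions and \eqref{sig} give
\[
 (\Theta-R)\ell(\bv^*)\le C\epsilon\Lambda\Sigma\le C\Sigma,\qquad
 |(\zeta^{\bu}+\bv^*)\cdot\nabla^{\bu}\Sigma|\le K\big(\sqrt{1+g}+1\big)\Sigma .
\]
Thus \eqref{drift} is at most $(-g+K\sqrt{1+g}+C-\lambda)\Sigma$, which is nonpositive for all $g\ge0$ when $\lambda$ is large. Being nonnegative, $N^+$ is a supermartingale on $[t,\nu]$.

By \eqref{hjbi}, $w(\cdot,X)+\int_t^\cdot(h+\ell(\bv^*)w)\,dr$ is a nonnegative supermartingale on $[t,T]$. Since $J\le w/c$, on $\{\nu<T\}$ we obtain
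\[
 \E^{\bv^*}\Big[\Psi(X_T)+\int_\nu^T(h+\ell(\bv^*)J)\,dr\,\Big|\,\cF^t_\nu\Big]\le c^{-1}w(\nu,X_\nu)\le(Rw)(\nu,X_\nu).
\]
On $\{\nu=T\}$ the left side is also at most $(Rw)(\nu,X_\nu)$. Hence $\cJ^J(\bu,\bv^*)\le\E^{\bv^*}N^+_\nu\le N_t^+$.

\emph{The lower bound.} Take the minus sign and $\bu=\bu^*$. We may assume $\Sigma(t,x)<1$ and $\cJ^J(\bu^*,\bv)<\infty$. Let $\nu$ be the first time at which $\Sigma=1$, capped at $T$. Write $\zeta=\zeta^{U^*}$ and $\nabla=\nabla^{U^*}$. Before $\nu$ we have $0\le R\le1$ and $|\zeta||\nabla\Sigma|+|\nabla\Sigma|^2\le C\Sigma$. Using \eqref{star} and minimizing over $v$, we bound \eqref{drift} from below by
\begin{align*}
 RH(\zeta)-\frac{H(R\zeta-\nabla\Sigma)}{\Theta}+(\lambda-C)\Sigma
 &\ge RH(\zeta)\frac{\Theta-R}{\Theta}+(\lambda-C)\Sigma\\
 &\ge(\lambda-C-C\epsilon\Lambda)\Sigma .
\end{align*}
By \eqref{sig}, this is nonnegative for large $\lambda$, uniformly in $\epsilon$.

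On $[t,\nu]$ we have $\Lambda\le1/\epsilon$, so $\zeta$ is bounded and Lemma~\ref{lem:sup} applies to $w(\cdot,X)$. Since $J\ge cw$ and the payoff is finite, it shows that $\sup_{[t,\nu]}N^-$ is $\PP^{\bv}$-integrable. So $N^-$ is a submartingale on $[t,\nu]$. Finally $(Rw)(\nu,X_\nu)\le\Psi(X_T)$, because the left side vanishes when $\nu<T$. Hence $\cJ^J(\bu^*,\bv)\ge\E^{\bv}N^-_\nu\ge N^-_t$, and \eqref{claim} is proved.

\textbf{Step 3.} Taking $J=w$ and letting $\epsilon\downarrow0$ in \eqref{claim} shows that $\cT w=w$ and that $\bu^*$ is optimal. Now let $W$ be a Borel value function with $c\le W/w\le1/c$. Since $\Lambda\ge1$, there is a least $\epsilon_0\ge0$ with $|W/w-1|\le\Sigma_{\epsilon_0}$ on $Q$. If $\epsilon_0>0$, write $\epsilon_0=\epsilon+\epsilon^2$ with $\epsilon>0$. Then \eqref{hyp} holds for $J=W$, and \eqref{claim} gives $|W/w-1|\le\Sigma_\epsilon$. This contradicts the minimality of $\epsilon_0$. Hence $W=w$.

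\textbf{Step 4.} Consider the negative case. Let $J$ be either $w$ or a Borel value function. In both cases $J\le0$, since $\bv=0$ is admissible. We prove that $\cT J\le w$.

Fix $(t,x)$ and $\bu$ with $\inf_{\bv}\cJ^J(\bu,\bv)>-\infty$. Lemma~\ref{lem:dual} in Appendix~A provides a c\`adl\`ag process $Y\le0$ with $Y_t=\inf_{\bv}\cJ^J(\bu,\bv)$, $Y_T=\Psi(X_T)$ and
\[
 dY=-h\,dr+dA+Z\cdot dB,\qquad \dot A+v\cdot Z+\ell(v)|J|\ge0\quad\text{for all }v .
\]
Here $A$ is nondecreasing and $\dot A$ is the density of its absolutely continuous part. If $J$ is a value function, the lemma and Fubini's theorem also give $Y\le J(\cdot,X)$ almost everywhere. Put $\Delta=Y-w(\cdot,X)$. For either choice of $J$, we then have $|J|\le|w|$ almost everywhere on $\{\Delta>0\}$.

Under $\PP^{\bv^*}$ the finite variation part of $\Delta$ has differential
\[
 dA+\big(\bv^*\cdot Z+\ell(\bv^*)|w|-\cH(\bu,V^*)|w|\big)\,dr .
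\]
This measure is nonnegative on $\{\Delta_->0\}$. By the Tanaka--Meyer formula, $\Delta^+$ is the sum of a continuous local $\PP^{\bv^*}$-martingale and a nondecreasing process. Moreover $\Delta^+\le|w|$ and $\Delta^+_T=0$.

Let $s<s'\le s+\epsilon$ be times in $[t,T]$, and let $b(r)=(s'-r)/\epsilon\in[0,1]$. On $[s,s']$ the drift of $w^2e^{b\Lambda}$ under $\PP^{\bv^*}$, divided by the process itself, is at most
\[
 2\frac{|\cL^{\bu}w|}{|w|}+2|\bv^*||\zeta^{\bu}|+|\zeta^{\bu}|^2+K\Lambda+\big(|\bv^*|+2|\zeta^{\bu}|\big)|\nabla^{\bu}\Lambda|+\frac12|\nabla^{\bu}\Lambda|^2-\frac\Lambda\epsilon .
\]
By \eqref{lyap} and \eqref{tame}, this is nonpositive for some $\epsilon>0$ depending only on $K$ and $C_{\bu}$. For all stopping times $\nu\in[s,s']$ it follows that
\[
 \E^{\bv^*}\big[(\Delta^+_\nu)^2\,\big|\,\cF^t_s\big]\le(w^2e^\Lambda)(s,X_s)<\infty .
\]
This conditional $L^2$ bound allows us to remove the localization, and gives $\Delta_s^+\le\E^{\bv^*}[\Delta^+_{s'}|\cF^t_s]$. Going backward from $T$ in finitely many steps, we obtain $\Delta_t^+=0$. Thus $\cT J\le w$.

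\textbf{Step 5.} By \eqref{star}, $w(\cdot,X^{t,x;\bu^*})$ is a subsolution for $(w,\bu^*)$ in the sense of Appendix~A. Lemma~\ref{lem:dual} gives $\inf_{\bv}\cJ^w(\bu^*,\bv)\ge w(t,x)$. Together with Step~4, this shows that $\cT w=w$ and that $\bu^*$ is optimal.

If $W$ is any Borel value function, Step~4 gives $W\le w<0$. Then $|W|\ge|w|$, and \eqref{hom} yields $W=\cT W\ge\cT w=w$. Hence $W=w$.
\end{proof}

\section{Applications}

The first two examples are the models considered in \cite{YZZ}. There the ambiguity enters the drift of the state, and all controls obey bounds fixed in advance. Here the ambiguity acts by a change of measure, which leads to the same HJBI equation, and every equivalent measure is admitted. The investor may use any bounded strategy, with no common bound. The risk aversion $\gamma$ is positive and different from $1$. The positive case is $\gamma<1$ and the negative case is $\gamma>1$.

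\subsection{Example 1}

In Maenhout's model \cite{Maenhout}, the investor holds a proportion $\pi\in\R$ of wealth in the stock and consumes at the proportional rate $c>0$. With $\sigma>0$, the wealth satisfies
\[
 dX_r=X_r\big[(\mu_0+(\mu_1-\mu_0)\pi_r-c_r)\,dr+\sigma\pi_r\,dB_r\big].
\]
We discount to time zero at rate $\delta$ and, with $\theta>0$, take
\[
 h=e^{-\delta t}\frac{(cx)^{1-\gamma}}{1-\gamma},\qquad\Psi=e^{-\delta T}\frac{x^{1-\gamma}}{1-\gamma},\qquad\ell(v)=\frac{|1-\gamma|v^2}{2\theta}.
\]
The candidate solution is Maenhout's. It involves
\[
 g(t)=e^{-a(T-t)}+\int_t^Te^{-a(s-t)}ds,\qquad
 a=\frac\delta\gamma-\frac{1-\gamma}{\gamma}\Big(\mu_0+\frac{(\mu_1-\mu_0)^2}{2(\gamma+\theta)\sigma^2}\Big).
\]

\begin{theorem}\label{th:merton}
The function $w=e^{-\delta t}g(t)^\gamma x^{1-\gamma}/(1-\gamma)$ is a value function, and
\[
 \pi^*=\frac{\mu_1-\mu_0}{(\gamma+\theta)\sigma^2},\qquad c^*=\frac1{g}
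\]
is an optimal strategy. If $\gamma>1$, then $w$ is the only Borel value function. If $\gamma<1$, it is the only Borel value function whose ratio to $w$ lies between two positive constants.
\end{theorem}

\begin{proof}
We have $\zeta^u=|1-\gamma|\sigma\pi$ and
\[
 \frac{\cH}{|1-\gamma|}=\frac{\gamma g'/g-\delta}{1-\gamma}+\mu_0+(\mu_1-\mu_0+\sigma v)\pi-\frac\gamma2\sigma^2\pi^2+\frac{v^2}{2\theta}-c+\frac{c^{1-\gamma}g^{-\gamma}}{1-\gamma}.
\]
This is concave in $(\pi,c)$ and convex in $v$. It is stationary at $(\pi^*,c^*)$ and $V^*=-\theta\sigma\pi^*$, and it vanishes there because $g'=ag-1$. So \eqref{hjbi} holds, and
\[
 -\cH(u,V^*)\ge\tfrac12|1-\gamma|\gamma\sigma^2(\pi-\pi^*)^2 .
\]
All conditions of Theorem~\ref{th:ver} now hold with $\Lambda=1$.
\end{proof}

\subsection{Example 2}

Consider the Heston model on $\cX=(0,\infty)\times[0,\infty)$:
\begin{align*}
 dX_r&=X_r\big[(\mu_0+\mu_2\pi_rP_r)\,dr+\pi_r\sqrt{P_r}\,dB^1_r\big],\\
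 dP_r&=\kappa(\overline P-P_r)\,dr+\sigma\sqrt{P_r}\,\big(\varrho\,dB_r^1+\bar\varrho\,dB_r^2\big).
\end{align*}
Here $\kappa,\overline P,\sigma>0$, $|\varrho|\le1$ and $\bar\varrho=\sqrt{1-\varrho^2}$. The Feller condition $2\kappa\overline P\ge\sigma^2$ is not assumed. As in \cite{Escobar}, we allow two levels of ambiguity $\theta_1,\theta_2>0$:
\[
 h=0,\qquad\Psi=\frac{x^{1-\gamma}}{1-\gamma},\qquad\ell(v)=|1-\gamma|\Big(\frac{v_1^2}{2\theta_1}+\frac{v_2^2}{2\theta_2}\Big).
\]
Put $\gamma_i=\gamma+\theta_i$. The exponential affine candidate of \cite{Escobar,YZZ} leads to the Riccati equation
\begin{equation}\label{ric}
 G'+\frac{\mu_2^2}{2\gamma_1}+\Big(\frac{(1-\gamma_1)\sigma\varrho\mu_2}{\gamma_1}-\kappa\Big)G
 +\frac{\sigma^2}{2}\Big(\frac{(1-\gamma_1)\varrho^2}{\gamma_1}+(1-\gamma_2)\bar\varrho^2\Big)G^2=0,\quad G(T)=0.
\end{equation}

\begin{theorem}\label{th:heston}
Suppose that \eqref{ric} has a solution on $[0,T]$, which is always true if $\gamma_1,\gamma_2\ge1$. Let $G_0(t)=\int_t^T(\mu_0+\kappa\overline PG)\,dr$. Then
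\[
 w(t,x,p)=\frac{\big(xe^{G_0(t)+G(t)p}\big)^{1-\gamma}}{1-\gamma}
\]
is a value function, and $\pi^*=(\mu_2+(1-\gamma_1)\sigma\varrho G)/\gamma_1$ is optimal. The value function is unique in the same sense as in Theorem~\ref{th:merton}.
\end{theorem}

\begin{proof}
The constant term of \eqref{ric} is nonnegative, so $G\ge0$ backward from $T$. If $\gamma_1,\gamma_2\ge1$, the coefficient of $G^2$ is nonpositive. Then $-G'\le C(1+G)$, and $G$ does not explode.

Differentiating $w$ gives $\zeta^\pi=|1-\gamma|\sqrt p\,(\pi+\sigma\varrho G,\ \sigma\bar\varrho G)$ and
\begin{align*}
 \frac{\cH}{|1-\gamma|}={}&p\Big[G'-\kappa G+\frac{1-\gamma}2\sigma^2G^2+\big(\mu_2+(1-\gamma)\sigma\varrho G\big)\pi-\frac\gamma2\pi^2\Big]\\
 &+\sqrt p\,\big[v_1(\pi+\sigma\varrho G)+v_2\sigma\bar\varrho G\big]+\frac{v_1^2}{2\theta_1}+\frac{v_2^2}{2\theta_2}.
\end{align*}
This is concave in $\pi$ and convex in $v$. It is stationary at $\pi^*$ and
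\[
 V^*=-\sqrt p\,\big(\theta_1(\pi^*+\sigma\varrho G),\ \theta_2\sigma\bar\varrho G\big).
\]
Its value there is $p$ times the left side of \eqref{ric}, so \eqref{hjbi} holds.

Take $\Lambda=1+p$. Then $\cL^\pi\Lambda=\kappa(\overline P-p)$ and $|\nabla^\pi\Lambda|^2=\sigma^2p$, which gives \eqref{lyap}. Finally,
\[
 -\cH(\pi,V^*)=\tfrac12|1-\gamma|\gamma\,p\,(\pi-\pi^*)^2,\qquad|\zeta^\pi|^2+|\cL^\pi w|/|w|\le C(1+\pi^2)p .
\]
These relations give the remaining conditions of Theorem~\ref{th:ver} in both cases.
\end{proof}

\subsection{Example 3}

The last example has no investment decision. For $a\ge0$ put $\sigma(p)=(1+p^2)^{a/2}$. On $\cX=(0,\infty)\times\R$ let
\[
 dX_r=X_r\big(-\tfrac12\sigma(P_r)^2dr+\sigma(P_r)\,dB_r^1\big),\qquad dP_r=dB_r^2,
\]
and take $\Psi=-x$, $h=0$ and $\ell(v)=|v|^2/2$. This is Maenhout's criterion for the endowment $1/X_T$, with $\gamma=2$ and $\theta=1$. For $w=-x$ and $V^*=(\sigma(p),0)$ we have $\cH=|v-V^*|^2/2$. So $w$ is a smooth solution of the HJBI equation for every $a$.

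\begin{theorem}\label{th:none}
Let $T>0$. If $a\le1$, then $w=-x$ is the unique Borel value function of this problem. If $a>1$, there is no Borel value function.
\end{theorem}

The proof is given in Appendix~B.

\begin{remark}
With $\Lambda=1+p^2$, the quantities $|V^*|^2$, $|\zeta|^2$ and $|\cL w|/|w|$ are at most $\Lambda^a$. Hence, in the negative case, $\Lambda$ cannot be replaced by a higher power of $\Lambda$ in both \eqref{tame} and the last inequality of \eqref{lyap}. The construction is suggested by a result of It\^o and McKean: branching Brownian motion with rate $|p|^{2a}$ explodes exactly when $a>1$ (see \cite{Harris}). The proof does not use that result.
\end{remark}

\appendix
\section{A dual description of the worst case}

Consider the negative case. Fix a Borel function $J:Q\to\R$, a point $(t,x)$ and $\bu\in\cU(t,x)$. A \emph{subsolution} for $(J,\bu)$ is a real valued c\`adl\`ag adapted process $Y\le0$ with $Y_T=\Psi(X_T)$ and
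\[
 Y_s=Y_t-\int_t^sh\,dr+A_s+\int_t^sZ\cdot dB .
\]
We require that $\int_t^T(|h|+|Z|^2)\,dr<\infty$ a.s.\ and that $A$ is adapted and nondecreasing with $A_t=0$. The density $\dot A$ of the absolutely continuous part of $A$ must satisfy, almost everywhere,
\begin{equation}\label{sub}
 \dot A+v\cdot Z+\ell(v)|J(\cdot,X)|\ge0\qquad\text{for all }v\in\R^m .
\end{equation}
The first two parts of the next lemma are a version of the duality for convex BSDEs in \cite{DHB,DKRT}. The third uses the conditioning argument of \cite{CTT}. We give a proof because $J$ is an arbitrary Borel function.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item Every subsolution satisfies $Y_t\le\inf_{\bv}\cJ^J(\bu,\bv)$.
\item If this infimum is finite, equality holds for some subsolution.
\item If the admissible sets are stable under conditioning, every subsolution satisfies $Y_s\le\cT J(s,X_s)$ a.s., for each $s\in[t,T]$.
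\end{enumerate}
\end{lemma}

\begin{proof}
Given $Y$, write $N^{\bv}=Y+\int_t^\cdot(h+\ell(\bv)|J|)\,dr$.

(1) Let $\bv$ have finite expected penalty. By \eqref{sub}, and since $Y,h\le0$,
\[
 Y_t+\int_t^sZ\cdot dB^{\bv}\le N_s^{\bv}\le\int_t^T\ell(\bv)|J|\,dr .
\]
The left side is a local $\PP^{\bv}$-martingale bounded above by an integrable variable, so it is a submartingale. Hence $Y_t\le\E^{\bv}N_T^{\bv}=\cJ^J(\bu,\bv)$.

(2) Let $\cV_0$ be the set of admissible $\bv$ for which $\int_t^T\ell(\bv)|J|\,dr$ is a bounded random variable. Define
\[
 \Gamma_s^{\bv}=\E^{\bv}\Big[\Psi(X_T)+\int_s^T(h+\ell(\bv)|J|)\,dr\,\Big|\,\cF_s^t\Big],\qquad
 Y_s=\operatorname*{ess\,inf}_{\bv\in\cV_0}\Gamma_s^{\bv}\le\Gamma^0_s\le0 .
\]
Each $\Gamma^{\bv}_s$ is bounded above and depends only on the restriction of $\bv$ to $(s,T]$. The set $\cV_0$ is stable under pasting at time $s$ on events of $\cF_s^t$. So the family is directed downward, and $\Gamma_s^{\bv_n}\downarrow Y_s$ for some sequence $\bv_n\in\cV_0$.

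Paste any $\bv\in\cV_0$ before $s$ with $\bv_n$ after $s$. Monotone convergence gives $N_r^{\bv}\le\E^{\bv}[N_s^{\bv}|\cF^t_r]$ for $r\le s$. Since $Y_t\ge\inf_{\bv}\cJ^J(\bu,\bv)>-\infty$, the integral of $|h|$ is a.s.\ finite, and $N^{\bv}$ is an integrable $\PP^{\bv}$-submartingale. Its right limits along rational times satisfy $N_s^{\bv}\le N_{s+}^{\bv}\le\E^{\bv}[N_T^{\bv}|\cF^t_s]$. That is, $Y_s\le Y_{s+}\le\Gamma_s^{\bv}$ for all $\bv\in\cV_0$. Hence $Y_{s+}=Y_s$ a.s., and $Y$ has a c\`adl\`ag version.

The Doob--Meyer decomposition of $N^0$ and martingale representation give $A$ and $Z$, with $A$ predictable. For $v\in\mathbb Q^m$ and $n\ge1$, the process $\bv=v1_{\{|J(\cdot,X)|\le n\}}$ belongs to $\cV_0$. By Girsanov's theorem and uniqueness of the Doob--Meyer decomposition under $\PP^{\bv}$, the process $A+\int_t^\cdot(\bv\cdot Z+\ell(\bv)|J|)\,dr$ is nondecreasing. Varying $v$ and $n$ gives \eqref{sub}. So $Y$ is a subsolution with $Y_t\ge\inf_{\bv}\cJ^J(\bu,\bv)$, and (1) gives equality.

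(3) For almost every $\omega$, the operation $\xi\mapsto\xi^{s,\omega}$ commutes with a given stochastic integral over $[s,T]$. This is clear for simple integrands. It follows in general by passing to an almost surely convergent sequence of approximations and using Fubini's theorem. Thus, for almost every $\omega$, the process $X^{s,\omega}$ is the state started from $(s,X_s(\omega))$ with the admissible control $\bu^{s,\omega}$, and $Y^{s,\omega}$ is a subsolution for $(J,\bu^{s,\omega})$. Part (1) gives $Y_s(\omega)\le\cT J(s,X_s(\omega))$.
\end{proof}

\section{Proof of Theorem \ref{th:none}}

For $a\le1$, Theorem~\ref{th:ver} applies with $\Lambda=1+p^2$. Let $a>1$, and suppose that $W$ is a Borel value function. Then $W\le0$, since $\bv=0$ is admissible.

\textbf{Step 1.} We show that $W\le w$. By Lemma~\ref{lem:dual}, there is a subsolution $Y$ for $J=W$ with $Y_t=W(t,x,p)$ and $|W(\cdot,X,P)|\le|Y|$ almost everywhere. Inequality \eqref{sub} then implies $|Z|^2\le2|Y|\dot A$. By It\^o's formula,
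\[
 d(Y^2)=-(|Y|+|Y_-|)\,dA+|Z|^2dr+2YZ\cdot dB .
\]
So $Y^2$ is a nonnegative supermartingale, and $W(t,x,p)^2\ge\E X_T^2$. Now
\[
 X_T^2=x^2\exp\Big(2\int_t^T\sigma(P)\,dB^1-2\int_t^T\sigma(P)^2dr\Big).
\]
Conditioning on $B^2$ gives $\E X_T^2=x^2$. Hence $W\le-x=w$. It follows that $|W|\ge|w|$, and therefore
\begin{equation}\label{contra}
 \cT w\le\cT W=W\le w\quad\text{on }Q .
\end{equation}

\textbf{Step 2.} We construct a subsolution that contradicts \eqref{contra}. Let $S(t,p)$ be a $C^{1,2}$ function with $0\le S\le1/2$ and $S(T,\cdot)=0$. For $Y=-X(1-S(\cdot,P))$, It\^o's formula gives
\[
 \dot A=X\big(\tfrac12\sigma^2(1-S)+\partial_tS+\tfrac12\partial_{pp}S\big),\qquad Z=X\big(-\sigma(1-S),\ \partial_pS\big).
\]
For $J=w$, condition \eqref{sub} reads $\dot A\ge|Z|^2/(2X)$. Thus $Y$ is a subsolution if
\begin{equation}\label{kpp}
 \partial_tS+\tfrac12\partial_{pp}S-\tfrac12(\partial_pS)^2+\tfrac12\sigma^2S(1-S)\ge0 .
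\end{equation}

Choose $b\in(1,a)$, and for $t<T$ put
\[
 \mu(t)=\big((b-1)(T-t)\big)^{-1/(b-1)},\qquad z=\mu^b(p-\mu),\qquad S=\chi(z)=\tfrac12\big((1-z^2)^+\big)^3 .
\]
Since $\mu(t)\to\infty$ as $t\uparrow T$, the function $S$ vanishes near $T$ on each bounded set of values of $p$. So it extends to a $C^{1,2}$ function with $S(T,\cdot)=0$. For $|z|\ge1$ every term of \eqref{kpp} is zero.

Let $|z|<1$ and $\mu\ge2$, so that $p\ge\mu/2$. From $\mu'=\mu^b$ we get
\[
 |\partial_tz|=|b\mu^{b-1}z-\mu^{2b}|\le(b+1)\mu^{2b}.
\]
Also $\chi'=-3z(1-z^2)^2$ and $\chi''=3(1-z^2)(5z^2-1)$. There is a constant $C=C(b)$ with
\[
 \tfrac12\chi''-(b+1)|\chi'|-\tfrac12(\chi')^2\ge-C\chi\quad\text{on }(-1,1).
\]
Indeed, the left side is positive near $\pm1$, and elsewhere $\chi$ is bounded away from zero. The left side of \eqref{kpp} is therefore at least
\[
 \chi(z)\big(\tfrac14(\mu/2)^{2a}-C\mu^{2b}\big).
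\]
Since $b<a$, this is nonnegative on $[t_0,T)$ for some $t_0\in[0,T)$. Lemma~\ref{lem:dual} now gives
\[
 \cT w(t_0,x,\mu(t_0))\ge-x\big(1-\chi(0)\big)=-x/2>w(t_0,x,\mu(t_0)),
\]
which contradicts \eqref{contra}. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{AHS} E. W. Anderson, L. P. Hansen and T. J. Sargent, A quartet of semigroups for model specification, robustness, prices of risk, and model detection, \emph{J. Eur. Econ. Assoc.} 1 (2003), 68--123.

\bibitem{BDHPS} P. Briand, B. Delyon, Y. Hu, E. Pardoux and L. Stoica, $L^p$ solutions of backward stochastic differential equations, \emph{Stochastic Process. Appl.} 108 (2003), 109--129.

\bibitem{BO} P. J. Bushell and W. Okrasi\'nski, Nonlinear Volterra integral equations with convolution kernel, \emph{J. London Math. Soc.} 41 (1990), 503--510.

\bibitem{CPW} K. Chen, K. Park and H. Y. Wong, Robust dividend policy: equivalence of Epstein--Zin and Maenhout preferences, arXiv:2406.12305.

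\bibitem{CTT} J. Claisse, D. Talay and X. Tan, A pseudo-Markov property for controlled diffusion processes, \emph{SIAM J. Control Optim.} 54 (2016), 1017--1029.

\bibitem{DHB} F. Delbaen, Y. Hu and X. Bao, Backward SDEs with superquadratic growth, \emph{Probab. Theory Related Fields} 150 (2011), 145--192.

\bibitem{DKRT} S. Drapeau, M. Kupper, E. Rosazza Gianin and L. Tangpi, Dual representation of minimal supersolutions of convex BSDEs, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 52 (2016), 868--887.

\bibitem{Escobar} M. Escobar, S. Ferrando and A. Rubtsov, Robust portfolio choice with derivative trading under stochastic volatility, \emph{J. Bank. Finance} 61 (2015), 142--157.

\bibitem{Gripenberg} G. Gripenberg, Unique solutions of some Volterra integral equations, \emph{Math. Scand.} 48 (1981), 59--67.

\bibitem{HaoLi} T. Hao and J. Li, Backward stochastic differential equations coupled with value function and related optimal control problems, \emph{Abstr. Appl. Anal.} (2014), Article ID 262713.

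\bibitem{Harris} J. W. Harris and S. C. Harris, Branching Brownian motion with an inhomogeneous breeding potential, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 45 (2009), 793--801.

\bibitem{Kras} M. A. Krasnosel'skii, \emph{Positive Solutions of Operator Equations}, Noordhoff, Groningen, 1964.

\bibitem{Maenhout} P. J. Maenhout, Robust portfolio rules and asset pricing, \emph{Rev. Financ. Stud.} 17 (2004), 951--983.

\bibitem{Mao} X. Mao, Adapted solutions of backward stochastic differential equations with non-Lipschitz coefficients, \emph{Stochastic Process. Appl.} 58 (1995), 281--292.

\bibitem{Merton} R. C. Merton, Optimum consumption and portfolio rules in a continuous-time model, \emph{J. Econom. Theory} 3 (1971), 373--413.

\bibitem{Myd} W. Mydlarczyk, The existence of solutions to a Volterra integral equation, \emph{Ann. Polon. Math.} 64 (1996), 175--182.

\bibitem{PuZhang} J. Pu and Q. Zhang, Robust consumption portfolio optimization with stochastic differential utility, arXiv:2103.04688.

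\bibitem{Skiadas} C. Skiadas, Robust control and recursive utility, \emph{Finance Stoch.} 7 (2003), 475--489.

\bibitem{YZZ} Z. Yang, J. Zhang and C. Zhou, Robust control problems of BSDEs coupled with value functions, arXiv preprint, August 2022.

\end{thebibliography}

\end{document}
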